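# An elementary existence proof for equilibria in two-settlement power markets under uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the stochastic Nash–Cournot market of Kannan, Shanbhag and Kim, in which firms sell forward and in real time over a network whose operator maximizes wheeling revenue. The model has finitely many scenarios, affine prices, and convex increasing costs and deviation penalties. We give a short proof that an equilibrium exists when each forward price slope is positive and at least one quarter of the expected spot slope. The key observation is that the total profit of the firms is concave. An equilibrium is then found by minimizing one function on a compact set, and the wheeling fees are Lagrange multipliers. No fixed-point, minimax or complementarity theorem is used, and costs need not be quadratic or differentiable. The original statement also permits zero slopes, for which it can fail. We determine exactly when an equilibrium exists in that case.

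## 1 Introduction

Electricity is commonly sold twice: first in a forward market, and again in real time, once demand and available capacity are known. Kannan, Shanbhag and Kim [8] model this as a game among generating firms and an independent system operator (ISO), building on the single-settlement models of Hobbs [7] and of Metzler, Hobbs and Pang [10]. Their main result [8, Theorem 1] is that the game has an equilibrium.

The proof in [8] specializes to quadratic costs and penalties and assembles twelve families of optimality conditions into a linear complementarity problem. It shows that the matrix is positive semidefinite, constructs a feasible point, and invokes the solvability theorem for such problems [5, Theorem 3.1.2]. Related power market models have been treated through monotone variational inequalities [9] and coercivity conditions [13]. One could also bound the strategy sets and apply Rosen's theorem on concave games [14], which rests on Kakutani's fixed-point theorem.

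Our proof combines classical ideas. We use the function of Nikaidô and Isoda [12], which Contreras, Klusch and Krawczyk [4] applied to electricity markets. Games in which this function is convex-concave were studied by Flåm and Ruszczyński [6], and the pricing of shared constraints by common multipliers goes back to Rosen [14]. Lemma 3 below is a known special case of the existence result in [12]. We prove it by adapting Nikaidô's minimization argument for the minimax theorem [11], which descends from Brown and von Neumann [2] and was recently presented by Calder [3]. The completion of squares in (4) already occurs in [8]. What we add is the observation that this identity makes the *total* profit concave, so that the elementary argument applies to the market directly.

The paper makes two contributions.

1. Under the assumptions of [8], with positive forward slopes, we prove existence in three short lemmas and one multiplier step. The proof in [8] also needs positive forward slopes, since it divides by them. Ours covers all the convex costs and penalties allowed by the statement in [8], and it needs neither a system of optimality conditions nor any matrix analysis.
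2. When forward slopes may vanish, we give a necessary and sufficient condition for existence. This settles every remaining case of the original statement.

Section 2 describes the model, and Sect. 3 contains the existence proof. Zero slopes are treated in Sect. 4, and Sect. 5 is a summary.

## 2 Model

Nodes $i\in\mathcal N$, firms $j\in\mathcal J$, lines $l\in\mathcal L$ and scenarios $\omega\in\Omega$ range over finite sets. Scenario $\omega$ has probability $\rho^\omega>0$, and $\mathbb E$ denotes expectation. We write $t_+=\max(t,0)$. Table 1 lists the remaining notation.

**Table 1** Variables and parameters

| Symbol | Meaning |
|---|---|
| $x_{ij}$ | Forward sales of firm $j$ at node $i$ |
| $s_{ij}^\omega,\ y_{ij}^\omega$ | Spot sales and generation |
| $u_{ij}^\omega,\ v_{ij}^\omega$ | Positive and negative deviations from forward sales |
| $C_{ij}^\omega,\ f_{ij,p}^\omega,\ f_{ij,n}^\omega$ | Generation cost and deviation penalties, real-valued on $[0,\infty)$ |
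| $cap_{ij}^\omega\ge0,\ K_l^\omega\ge0$ | Generation and line capacities |
| $Q=(Q_{l,i})$ | Matrix of power distribution factors |
| $w_i^\omega$ | Wheeling fee |

Firm $j$ chooses $z_j=(x_{ij},s_{ij}^\omega,y_{ij}^\omega,u_{ij}^\omega,v_{ij}^\omega)_{i,\omega}$ from the polyhedron $Z_j$ defined by

$$
z_j\ge0,\qquad y_{ij}^\omega\le cap_{ij}^\omega,\qquad s_{ij}^\omega=x_{ij}+u_{ij}^\omega-v_{ij}^\omega,\qquad \sum_i s_{ij}^\omega=\sum_i y_{ij}^\omega .
$$

Let $Z=\prod_jZ_j\subset\mathbb R^d$, and let $z_{-j}$ denote the decisions of the firms other than $j$. The forward and spot prices are

$$
p_i^0=a_i^0-b_i^0\sum_k x_{ik},\qquad p_i^\omega=a_i^\omega-b_i^\omega\sum_k s_{ik}^\omega. \tag{1}
$$

The profit of firm $j$ before wheeling fees is

$$
\Pi_j(z)=\sum_i\Big((p_i^0-\mathbb Ep_i^\omega)x_{ij}+\mathbb E\big[p_i^\omega s_{ij}^\omega-C_{ij}^\omega(y_{ij}^\omega)-f_{ij,p}^\omega(u_{ij}^\omega)-f_{ij,n}^\omega(v_{ij}^\omega)\big]\Big), \tag{2}
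$$

and its net profit is

$$
\pi_j(z;w)=\Pi_j(z)-\sum_i\mathbb E\big[w_i^\omega(s_{ij}^\omega-y_{ij}^\omega)\big].
$$

The net import at node $i$ is $r_i^\omega(z)=\sum_j(s_{ij}^\omega-y_{ij}^\omega)$. The ISO must respect the line limits

$$
-K^\omega\le Qr^\omega\le K^\omega,\qquad \omega\in\Omega. \tag{3}
$$

**Definition 1** (Equilibrium of the game $\mathcal G$) An equilibrium consists of $z^*\in Z$ and fees $w$ such that

(i) for each firm $j$, the decision $z_j^*$ maximizes $\pi_j(\,\cdot\,,z_{-j}^*;w)$ over $Z_j$;

(ii) $r(z^*)$ satisfies (3) and maximizes $\sum_i\mathbb E[w_i^\omega r_i^\omega]$ among all $r$ satisfying (3).

The fees are determined as part of the equilibrium, as they are in the complementarity system of [8]. The ISO's problem in [8] carries the additional constraint $r=r(z^*)$. Condition (ii) implies optimality for that problem too, so an equilibrium in our sense is one in the sense of [8, Definition 1].

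## 3 Analysis

We work under the hypotheses of [8]. "Increasing" may be read in the weak sense.

**Assumption 1**

- (A1) Each $C_{ij}^\omega$ is convex and increasing.
- (A2) Prices are given by (1).
- (A3) $b_i^\omega\ge0$ and $b_i^0\ge\frac14\mathbb Eb_i^\omega$ for all $i$ and $\omega$.
- (A4) Each $f_{ij,p}^\omega$ and $f_{ij,n}^\omega$ is convex and increasing.

Extend each cost and penalty to negative arguments by its value at $0$. These functions are then convex on $\mathbb R$, and hence continuous. The Nikaidô–Isoda function

$$
\Psi(z,z')=\sum_j\big(\Pi_j(z_j',z_{-j})-\Pi_j(z)\big)
$$

adds up what the firms would gain by deviating, one at a time, from $z$ to $z'$. It is continuous, and $\Psi(z,z)=0$.

**Lemma 1** *Suppose* (A1)–(A4) *hold. Then $\Psi(z,z')$ is convex in $z$ and concave in $z'$.*

*Proof* For two vectors $\zeta,\zeta'$ of the same format as a firm's decision, define the bilinear form

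$$
B(\zeta,\zeta')=\sum_i\Big(b_i^0x_ix_i'+\mathbb E\big[b_i^\omega s_i^\omega(s_i'^{\,\omega}-x_i')\big]\Big).
$$

By (A3),

$$
B(\zeta,\zeta)=\sum_i\Big(\big(b_i^0-\tfrac14\mathbb Eb_i^\omega\big)x_i^2+\mathbb E\big[b_i^\omega(s_i^\omega-\tfrac12x_i)^2\big]\Big) \tag{4}
$$

is a convex function of $\zeta$. Substituting (1) into (2) gives $\Pi_j(z)=-c_j(z_j)-B(\sum_kz_k,z_j)$, where the convex function $c_j$ collects the costs, the penalties and the linear terms. Therefore

$$
\Pi_j(z_j',z_{-j})=-c_j(z_j')-B(z_j',z_j')-B\Big(\sum_{k\ne j}z_k,\,z_j'\Big)
$$

is concave in $z'$ and affine in $z$, while the total profit

$$
\sum_j\Pi_j(z)=-\sum_jc_j(z_j)-B\Big(\sum_kz_k,\sum_kz_k\Big)
$$

is concave in $z$. Both claims follow. □

Next we show that a firm never needs large forward sales. Put

$$
T=\max_\omega\sum_{i,j}cap_{ij}^\omega,\qquad \Delta_i=a_i^0-\mathbb Ea_i^\omega .
$$

On $Z$ we have $y_{ij}^\omega\le T$ and $\sum_ks_{ik}^\omega\le T$.

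**Lemma 2** *Suppose* (A1)–(A4) *hold and $b_i^0>0$ for all $i$. Then there is $R\ge0$ with the following property. For every $z\in Z$ and every $j$, some $\hat z_j\in Z_j$ has all entries in $[0,R]$, has the same spot sales and generation as $z_j$, and satisfies $\Pi_j(\hat z_j,z_{-j})\ge\Pi_j(z)$.*

*Proof* Take any $R\ge2T+\max_i|\Delta_i|/(2b_i^0)$. Keep $s$ and $y$, and set

$$
\hat x_{ij}=\min(x_{ij},R),\qquad \hat u_{ij}^\omega=(s_{ij}^\omega-\hat x_{ij})_+,\qquad \hat v_{ij}^\omega=(\hat x_{ij}-s_{ij}^\omega)_+ . \tag{5}
$$

Then $\hat z_j\in Z_j$, and its entries lie in $[0,R]$. Since $s_{ij}^\omega\le R$, we have $\hat u_{ij}^\omega=(s_{ij}^\omega-x_{ij})_+\le u_{ij}^\omega$ and $\hat v_{ij}^\omega\le(x_{ij}-s_{ij}^\omega)_+\le v_{ij}^\omega$. So the penalties do not increase.

The only other terms of (2) that change are $(p_i^0-\mathbb Ep_i^\omega)x_{ij}$. The derivative of such a term in $x_{ij}$ is

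$$
\Delta_i+\mathbb E\Big[b_i^\omega\sum_ks_{ik}^\omega\Big]-b_i^0\sum_{k\ne j}x_{ik}-2b_i^0x_{ij}\ \le\ \Delta_i+4b_i^0T-2b_i^0x_{ij},
$$

which is nonpositive for $x_{ij}\ge R$. Hence lowering $x_{ij}$ to $R$ loses nothing. □

The third lemma takes the place of a fixed-point theorem. Its proof follows the method of [11, 3].

**Lemma 3** *Let $D\subset\mathbb R^d$ be nonempty, compact and convex. Let $\Psi:D\times D\to\mathbb R$ be continuous, convex in its first argument, concave in its second, and zero on the diagonal. Then some $z^*\in D$ satisfies $\Psi(z^*,z')\le0$ for all $z'\in D$.*

*Proof* We may assume that $D$ is not a point. Integrals are over $D$, with respect to Lebesgue measure on its affine hull. Since $D$ is convex, its nonempty relatively open subsets have positive measure. Let $z^*$ minimize the continuous function

$$
V(z)=\int\big(\Psi(z,z')_+\big)^2\,dz'
$$

over $D$, and suppose that $g=\Psi(z^*,\cdot)_+$ is not identically zero. Then $V(z^*)=\int g^2>0$, and the barycenter $\bar z=\int z'g(z')\,dz'\big/\int g$ lies in $D$. The function $h=\Psi(\bar z,\cdot)$ is concave, so Jensen's inequality gives

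$$
\int gh\le h(\bar z)\int g=0 .
$$

For $0<t<1$ let $z_t=(1-t)z^*+t\bar z$. By convexity $\Psi(z_t,\cdot)\le(1-t)g+th$, and so

$$
V(z_t)\le\int\big((1-t)g+th\big)^2\le(1-t)^2V(z^*)+t^2\int h^2 .
$$

For small $t$ this is less than $V(z^*)$, a contradiction. □

To obtain the fees we use the textbook multiplier rule for linear constraints, which needs no Slater condition [1, Sects. 5.1–5.2].

*Multiplier rule.* Let $\phi:\mathbb R^d\to\mathbb R$ be concave, let $Z$ be a polyhedron, and let $z^*$ maximize $\phi$ over $\{z\in Z:Az\le k\}$. Then there is $\lambda\ge0$ with $\lambda^T(k-Az^*)=0$ such that $z^*$ maximizes $\phi(z)-\lambda^TAz$ over $Z$.

**Theorem 1** (Existence of equilibria) *Suppose* (A1)–(A4) *hold and $b_i^0>0$ for all $i$. Then $\mathcal G$ has an equilibrium.*

*Proof* Let $\mathcal F$ be the set of $z\in Z$ for which $r(z)$ satisfies (3), and let $D=\mathcal F\cap[0,R]^d$ with $R$ from Lemma 2. The set $D$ is compact and convex, and it contains $0$. By Lemmas 1 and 3, some $z^*\in D$ has $\Psi(z^*,\cdot)\le0$ on $D$.

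Given $z\in\mathcal F$, apply Lemma 2 to $(z_j,z_{-j}^*)$ for each $j$. The resulting $\hat z$ has $r(\hat z)=r(z)$, so it lies in $D$, and

$$
\Psi(z^*,z)\le\Psi(z^*,\hat z)\le0=\Psi(z^*,z^*).
$$

Thus $z^*$ maximizes the concave function $\Psi(z^*,\cdot)$ over $\mathcal F$. The multiplier rule gives multipliers $\mu^\omega,\eta^\omega\ge0$ for the upper and lower limits in (3). Define the fees by

$$
\rho^\omega w^\omega=Q^T(\mu^\omega-\eta^\omega). \tag{6}
$$

Then $z^*$ maximizes over $Z$ the function

$$
z\ \mapsto\ \Psi(z^*,z)-\sum_i\mathbb E\big[w_i^\omega r_i^\omega(z)\big]=\sum_j\pi_j(z_j,z_{-j}^*;w)-\sum_j\Pi_j(z^*).
$$

The last sum is constant, the $j$th term of the preceding sum depends only on $z_j$, and $Z$ is a product. This proves (i).

Finally, every $r$ satisfying (3) has

$$
\sum_i\mathbb E[w_i^\omega r_i^\omega]=\sum_\omega(\mu^\omega-\eta^\omega)^TQr^\omega\le\sum_\omega(\mu^\omega+\eta^\omega)^TK^\omega ,
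$$

with equality at $r(z^*)$ by complementary slackness. This proves (ii). □

*Remark* For quadratic costs and penalties we also recover a solution of the linear complementarity problem in [8, Sect. 3]. By (i), each $z_j^*$ solves a concave quadratic program with linear constraints, so it satisfies the Karush–Kuhn–Tucker conditions of that program. After substituting (6), these are the first ten families of conditions in [8]. The last two are (3) together with complementary slackness for $\mu$ and $\eta$.

## 4 Zero price slopes

Assumption (A3) allows $b_i^0=0$, and in that case the statement of [8, Theorem 1] needs a further hypothesis. Consider one node, one firm and one scenario, with zero slopes, $a^0=3$, $a^\omega=1$ and $C(t)=f_p(t)=f_n(t)=t$. Assumptions (A1)–(A4) hold. Yet raising $x$ and $v$ by one unit is always feasible and increases the profit by one, whatever the fee. So there is no equilibrium.

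Arbitrage of this kind is the only obstruction.

**Theorem 2** (Existence with arbitrary slopes) *Suppose* (A1)–(A4) *hold. Then $\mathcal G$ has an equilibrium if and only if, for every node $i$ with $b_i^0=0$ and every firm $j$, the function*

$$
\varphi_{ij}(t)=\Delta_it-\mathbb Ef_{ij,n}^\omega(t)
$$

*attains its maximum on $[0,\infty)$.*

*Proof* Fix $j$ and a node $i$ with $b_i^0=0$, and drop these indices. By (A3), all spot slopes at this node vanish, so its prices are constant and $p^0-\mathbb Ep^\omega=\Delta$. By convexity, $f_n^\omega(t+e)-f_n^\omega(t)$ is nondecreasing in $t$ for each $e\ge0$.

Suppose an equilibrium exists, with negative deviations $v^\omega$, and let $\tau=\max_\omega v^\omega$. Raising $x$ and every $v^\omega$ by $e\ge0$ is feasible and leaves the wheeling payments unchanged. By (i),

$$
\Delta e\le\mathbb E\big[f_n^\omega(v^\omega+e)-f_n^\omega(v^\omega)\big]\le\mathbb E\big[f_n^\omega(\tau+e)-f_n^\omega(\tau)\big].
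$$

Hence $\varphi(\tau+e)\le\varphi(\tau)$, and the maximum of $\varphi$ on $[0,\tau]$ is global.

Conversely, suppose each such $\varphi$ has a maximizer $\tau$. The proof of Theorem 1 uses positivity of the slopes only through Lemma 2, so it suffices to extend that lemma. Choose $R$ to satisfy the bound in its proof for the nodes with positive slope, and also $R\ge T+\tau$ for each of the finitely many maximizers $\tau$. Make the replacement (5).

As before, no penalty increases, and nothing is lost at nodes with positive slope or where $x\le R$. In the remaining case the slope is zero and $x=R+e$ with $e>0$, so the revenue changes by $-\Delta e$. Here $\hat v^\omega=R-s^\omega\ge\tau$ and $v^\omega\ge\hat v^\omega+e$. The expected penalty therefore falls by at least

$$
\mathbb E\big[f_n^\omega(\hat v^\omega+e)-f_n^\omega(\hat v^\omega)\big]\ge\mathbb E\big[f_n^\omega(\tau+e)-f_n^\omega(\tau)\big]\ge\Delta e ,
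$$

where the last step is $\varphi(\tau+e)\le\varphi(\tau)$. So the profit does not decrease. □

## 5 Summary

The slope condition (A3) makes both each firm's profit and the total profit concave. With positive forward slopes, forward sales can be bounded without loss. Minimizing the integrated square of the positive deviation gains then yields the equilibrium quantities, and the multipliers of the line limits yield the fees. With zero slopes, an equilibrium exists exactly when the one-variable arbitrage problems of Theorem 2 have solutions.
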